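\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\FC}{\mathbb{F}}
\newcommand{\Rade}{\mathcal{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Uniform Convergence\\ for Loss Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization guarantees for many risk functionals follow from one
estimate: a bound, uniform over a hypothesis class, on the error of the
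empirical Cumulative Distribution Function (CDF) of the loss. Leqi, Huang,
Lipton and Azizzadenesheli (2022) bound this error by a Rademacher
complexity, and bound that in turn by the expected number $N$ of
permutations needed to sort the losses on $n$ samples. We give a short proof
of both steps. A one-step identity for the maximum of a random walk replaces
the maximal inequality on which their argument rests. The resulting
Rademacher bound is $\sqrt{2\log(4N)/n}$, which is exactly what their
argument establishes. The bound they state is half as large, owing to an
arithmetic slip, and is false. By a separate argument, we show that the CDF
guarantee with their stated constants nevertheless holds for every failure
probability $\delta\le 7/8$.
\end{abstract}

\section{Introduction}

A model is often judged by more than its average loss. The variance of the
loss, its conditional value at risk, and many other criteria are functionals
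of the loss CDF that are Lipschitz in the sup norm when losses are bounded.
One accurate estimate of the CDF therefore serves all of them
\citep{huang2021}. When the model is selected using the data, that estimate
must be accurate for every hypothesis at once.

\citet{leqi2022} supply such a guarantee. Their main result controls the
worst-case CDF error through a Rademacher complexity, and controls the
latter through the \emph{permutation complexity} $N$. The rate is
$\sqrt{\log(4N)/n}$, with no assumption on the distribution of the loss. The
difficulty is that each ordering of the sample comes with $n+1$ thresholds,
and a union bound over them would add $\log n$ to the numerator. To avoid
this, they bound the exponential moment of the maximum of a random walk.
They decompose paths by their first passage time, deduce L\'evy's inequality
for the tail of the maximum, and integrate that tail.

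We observe that these three steps can all be dropped. Adding a second
exponential to $\ee^{\lambda k}$ produces a function whose expectation at
the maximum is multiplied by exactly $\cosh\lambda$ with each step of the
walk. The maximum is then as easy to handle as a sum of independent signs.

One constant needs care. The Rademacher bound stated by \citet{leqi2022} is
half of what their proof yields, and it fails even for a single hypothesis
(Remark~\ref{rem:constant}). We prove the corrected statement in full
generality. We then ask separately whether the error affects their final
guarantee for the CDF.

This paper makes two contributions:
\begin{enumerate}
\item A short proof of the main result of \citet{leqi2022}, with its
constant corrected (Theorems~\ref{thm:rade} and~\ref{thm:perm}). The whole
argument is Lemma~\ref{lem:walk} and Appendices~\ref{app:rade}
and~\ref{app:perm}. It quotes only Jensen's and McDiarmid's inequalities,
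both of which the original proof also uses.
\item A proof that their final CDF guarantee holds with the constants they
state whenever $\delta\le 7/8$ (Theorem~\ref{thm:direct}). This is more than
the original argument gives, and the first contribution does not depend
on it.
\end{enumerate}

\section{Related Literature}

Uniform convergence for particular families of risks was studied by
\citet{khim2020} and \citet{lee2020}. For a single hypothesis, the CDF error
is governed by the Dvoretzky--Kiefer--Wolfowitz inequality, whose sharp
constant is due to \citet{massart1990}; \citet{reeve2024} gives a short
proof. A union bound extends that inequality to finite classes, but not to
classes of small permutation complexity, because the sorting permutations
depend on the sample. \citet{bartl2023a} prove a uniform version under tail
and density assumptions, with a different measure of complexity.

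The closest argument to ours is that of \citet{leqi2022}, whose random walk
lemmas are adapted from class notes of R.~I.~Oliveira. We keep their
reduction by sorting and their use of the exponential moment method of
\citet{massart2000}. The shortest alternative we know quotes L\'evy's
inequality, a tool that \citet{bartl2023b} also use for a single CDF. Doing
so moves the first passage argument into a citation and still requires the
tail integration. Doob's $L^2$ maximal inequality can be quoted instead, but
it turns $4N$ into $8N$. Our proof uses neither inequality.

The ingredients we use are classical. The recursion for the maximum is due
to \citet{lindley1952}. Our test function is the usual eigenfunction of a
reflected walk, and the identity it satisfies can also be read off from the
known law of the maximum \citep[Section~III.7]{feller1968}. What we add is
the observation that the recursion alone proves the theorem. Our
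symmetrization is the ghost sample argument \citep[see][]{gine1984}, written
as one conditional expectation.

Theorem~\ref{thm:direct} draws on three further ideas. Balanced signs are
studied by \citet{tolstikhin2015}. The path count is that of
\citet{gnedenko1951}; see \citet{wei2012} for related two-sample bounds.
Passing from hinge functions to tails at the cost of a factor $\ee$ is a
device found in \citet{panchenko2003}. In a similar spirit,
\citet{portier2026} improves the constants in Vapnik--Chervonenkis
inequalities by symmetrizing inside a convex function.

\section{Preliminaries}

Let $\FC$ be a nonempty class of hypotheses $f:\mathcal X\to\mathcal Y$, let
$\ell:\mathcal Y\times\mathcal Y\to\Real$ be any loss, and put
$\ell_f(x,y)=\ell(f(x),y)$. The sample $Z=(Z_1,\dots,Z_n)$ consists of
i.i.d.\ points of $\mathcal X\times\mathcal Y$. We write $u_+=\max\{u,0\}$,
and $x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$ for a vector $x$ and a
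permutation $\pi$. Logarithms are natural. As is implicit in the original
statements, the losses, suprema and permutation counts below are taken to be
measurable.

We use the following form of the inequality of \citet{mcdiarmid1989}. If
changing any one coordinate of $z$ changes $h(z)$ by at most $1/n$, then
\begin{equation}\label{eq:mcd}
\Prob\left(h(Z)>\E h(Z)+\sqrt{\frac{t}{2n}}\right)\le \ee^{-t}
\qquad\text{for all }t\ge0 .
\end{equation}

\section{Uniform Convergence for CDF Estimation}\label{sec:cdf}

The true and empirical CDFs of the loss of $f$ are
\[
F(r;f)=\Prob(\ell_f(Z_1)\le r),\qquad
\wh F(r;f)=\frac1n\sum_{i=1}^n\Ind\{\ell_f(Z_i)\le r\}.
\]
With independent uniform signs $\xi_1,\dots,\xi_n$, independent of $Z$,
define the uniform error and the Rademacher complexity by
\begin{align*}
e_n&=\sup_{f\in\FC,\,r\in\Real}\bigl|\wh F(r;f)-F(r;f)\bigr|,\\
\Rade(n,\FC)&=\frac1n\,\E\sup_{f\in\FC,\,r\in\Real}
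\Bigl|\sum_{i=1}^n\xi_i\Ind\{\ell_f(Z_i)\le r\}\Bigr|.
\end{align*}
The first half of the main result compares these two quantities. The
theorems of this section are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[\citealp{leqi2022}]\label{thm:rade}
For every $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
e_n\le 2\Rade(n,\FC)+\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
\end{theorem}

\subsection{Permutation Complexity}

\begin{definition}[\citealp{leqi2022}]
A permutation $\pi$ sorts $f$ on $z=(z_1,\dots,z_n)$ if
$\ell_f(z_{\pi(1)})\le\dots\le\ell_f(z_{\pi(n)})$. Let $\Pi_z$ be a smallest
set of permutations such that each $f\in\FC$ is sorted on $z$ by one of
them. The permutation complexity is $N=\E|\Pi_Z|$.
\end{definition}

Once the sample is sorted, moving the threshold $r$ traces out partial sums
of the signs. We therefore study
\[
M(x_1,\dots,x_m)=\max_{0\le j\le m}(x_1+\dots+x_j),
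\]
where an empty sum is $0$. The next lemma is all that we need to know
about it.

\begin{lemma}\label{lem:walk}
For independent uniform signs and $\lambda\ge0$, we have
$\E\,\ee^{\lambda M(\xi_1,\dots,\xi_n)}\le2(\cosh\lambda)^n$.
\end{lemma}

\begin{proof}
Let $\varphi(k)=\ee^{\lambda k}+\ee^{-\lambda(k+1)}$, so that
$\varphi(-1)=\varphi(0)\le2$. Write $M=M(\xi_1,\dots,\xi_n)$ and
$M'=M(\xi_2,\dots,\xi_n)\ge0$. Then $M=\max\{0,\xi_1+M'\}$. Taking the
maximum with $0$ can only change $-1$ into $0$, so
$\varphi(M)=\varphi(\xi_1+M')$. Averaging over $\xi_1$ and repeating gives
\[
\E\varphi(M)=\cosh\lambda\cdot\E\varphi(M')=\dots
=(\cosh\lambda)^n\varphi(0).
\]
The claim follows because $\ee^{\lambda k}\le\varphi(k)$.
\end{proof}

Summing this bound over the sorting permutations gives the second half of
the main result.

\begin{theorem}[\citealp{leqi2022}, constant corrected]\label{thm:perm}
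For every hypothesis class, loss and data distribution,
\[
\Rade(n,\FC)\le\sqrt{\frac{2\log(4N)}{n}} .
\]
\end{theorem}

For a finite class, one permutation per hypothesis suffices, so $N$ may be
replaced by $|\FC|$.

\begin{remark}\label{rem:constant}
\citet{leqi2022} state the bound $\sqrt{\log(4N)/(2n)}$. Their proof arrives
at $\Rade(n,\FC)\le\log(4N)/\lambda+\lambda/(2n)$, and the minimum of this
expression over $\lambda>0$ is the bound of Theorem~\ref{thm:perm}. The
smaller bound is false. For a single hypothesis it equals
$\sqrt{(\log2)/n}$, whereas $\Rade(1,\FC)=1$. It also fails for all large
$n$ when the loss of that hypothesis has no atoms. In this case
$n\Rade(n,\FC)=\E\max_{j\le n}|\xi_1+\dots+\xi_j|$, so Donsker's theorem and
Fatou's lemma give
\[
\liminf_{n\to\infty}\sqrt n\,\Rade(n,\FC)\ \ge\ \E\max_{0\le u\le1}|B_u|
=\sqrt{\pi/2}\ >\ \sqrt{\log2},
\]
where $B$ is a standard Brownian motion.
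\end{remark}

\subsection{Direct Approach}

Theorems~\ref{thm:rade} and~\ref{thm:perm} together bound $e_n$ with the
complexity term $2\sqrt{2\log(4N)/n}$. The original statements would give
half of this. By Remark~\ref{rem:constant}, the smaller term cannot be
reached by bounding $2\Rade(n,\FC)$. It can be reached directly, by using
signs whose sum is as close to zero as possible.

\begin{theorem}\label{thm:direct}
For every $\delta\in(0,7/8]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:direct}
e_n\le\sqrt{\frac{2\log(4N)}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}} .
\end{equation}
With $2\ee N$ in place of $4N$, the same holds for every $\delta\in(0,1]$.
\end{theorem}

\section{Uniform Convergence for H\"older Risk Estimation}

The guarantees for risks follow as in \citet{leqi2022}. Suppose that the
loss takes values in a bounded interval. Let $\mathbb T$ be the set of
functionals $\rho$ for which there are $L_\rho,p_\rho>0$ with
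$|\rho(H)-\rho(H')|\le L_\rho\|H-H'\|_\infty^{p_\rho}$ for all CDFs $H,H'$
of distributions on that interval.

\begin{corollary}
If $\Prob(e_n\le\epsilon)\ge1-\delta$, then with probability at least
$1-\delta$,
\[
\sup_{f\in\FC}\bigl|\rho(\wh F(\cdot;f))-\rho(F(\cdot;f))\bigr|
\le L_\rho\,\epsilon^{p_\rho}\qquad\text{for all }\rho\in\mathbb T .
\]
\end{corollary}

Indeed, on the event $e_n\le\epsilon$, the two CDFs are within $\epsilon$ of
each other for every $f$. For $\delta\le7/8$, one may take $\epsilon$ to be
the right side of~\eqref{eq:direct}.

\section{Discussion}

In the exponential moment, all the thresholds of one ordering together cost
at most a factor of two, and the equality $\varphi(-1)=\varphi(0)$ is enough
to see this. The permutation complexity bound therefore needs no stopping
time, maximal inequality or tail integration.

Two questions about constants remain. First, we have not
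proved~\eqref{eq:direct} at confidence levels below $1/8$, where we obtain
it only with $2\ee$ in place of $4$. Second, the least $C$ such that
$\Rade(n,\FC)\le\sqrt{C\log(4N)/n}$ always holds lies between
$\pi/(2\log4)\approx1.13$ and $2$, and we do not determine it.

\appendix

\section{Proofs of Results in Section~\ref{sec:cdf}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:rade}}\label{app:rade}

Let $Z'$ be a copy of $Z$, independent of $(Z,\xi)$. Put $W_i=Z_i$ if
$\xi_i=1$, and $W_i=Z_i'$ otherwise. Whatever the value of $\xi$, the sample
$W$ has the law of $Z$. Hence $(W,\xi)$ has the law of $(Z,\xi)$. Since each
$\xi_i$ is uniform, for all $f$ and $r$,
\begin{equation}\label{eq:resample}
\wh F(r;f)-F(r;f)
=\frac2n\,\E\Bigl[\,\sum_{i=1}^n\xi_i\Ind\{\ell_f(W_i)\le r\}\Bigm|Z\Bigr].
\end{equation}
Bounding the sum in absolute value by its supremum over $f$ and $r$ gives
$\E e_n\le2\Rade(n,\FC)$. Changing one sample point moves every
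$\wh F(r;f)$, and hence $e_n$, by at most $1/n$. Now apply~\eqref{eq:mcd}
with $t=\log(1/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:perm}}\label{app:perm}

If $\pi$ sorts $f$ on $z$, then $\{i:\ell_f(z_i)\le r\}$ equals
$\{\pi(1),\dots,\pi(j)\}$ for some $0\le j\le n$, whether or not there are
ties. So for every sign vector $x$,
\begin{equation}\label{eq:sort}
V(z,x):=\sup_{f,r}\sum_{i=1}^nx_i\Ind\{\ell_f(z_i)\le r\}
\le\max_{\pi\in\Pi_z}M(x\circ\pi).
\end{equation}
For fixed $z$, each of the $2|\Pi_z|$ vectors $\pm\xi\circ\pi$ has the law
of $\xi$. Jensen's inequality, \eqref{eq:sort} and Lemma~\ref{lem:walk}
therefore give, for $\lambda>0$,
\[
\ee^{\lambda n\Rade(n,\FC)}
\le\E\max_{\pm}\ee^{\lambda V(Z,\pm\xi)}
\le2N\,\E\,\ee^{\lambda M(\xi)}
\le4N(\cosh\lambda)^n\le4N\ee^{n\lambda^2/2}.
\]
For $\lambda=\sqrt{2\log(4N)/n}$ the right side is $\ee^{n\lambda^2}$, so
$\Rade(n,\FC)\le\lambda$. \qed

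\subsection{Proof of Theorem~\ref{thm:direct}}

For $x\in\{-1,1\}^n$, put $s(x)=\sum_ix_i$ and $T(x)=2M(x)-s(x)$. In this
subsection only, $\xi$ is uniform on $\{x:|s(x)|\le1\}$ and independent of
$Z$. Its law is invariant under permutations and under negation.

\begin{lemma}\label{lem:bridge}
For every $c\in\Real$, we have
$\E\bigl(T(\xi)^2/(2n)-c\bigr)_+\le\ee^{-c}$.
\end{lemma}

\begin{proof}
The variable $T=T(\xi)$ takes values in
$I=\{y\in\{0,\dots,n\}:y\equiv n\bmod2\}$. Fix $y\in I$ and a possible value
$s$ of $s(\xi)$. A path ending at $s$ has $T\ge y$ exactly when it visits
$k=(y+s)/2\ge\max\{0,s\}$. Reflection after the first visit to $k$ is a
bijection from these paths to all paths ending at $y$. Hence
\[
G(y):=\Prob(T\ge y)=\binom{n}{(n+y)/2}\Big/\binom{n}{\lfloor n/2\rfloor},
\]
and, with $G(n+2)=0$,
\begin{equation}\label{eq:ratio}
(n+y+2)\,G(y+2)=(n-y)\,G(y)\qquad(y\in I).
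\end{equation}

Put $a_y=y(y-2)/(2n)$. We draw two consequences from~\eqref{eq:ratio}.
First,
\[
\frac{G(y+2)}{G(y)}\le\frac{1-y/n}{1+y/n}\le\ee^{-2y/n}=\ee^{a_y-a_{y+2}}.
\]
Since $a_0,a_1\le0$, induction gives $G(y)\le\ee^{-a_y}$ on $I$. Second,
\eqref{eq:ratio} can be rewritten as
\[
(y^2+2y)\bigl(G(y)-G(y+2)\bigr)
=(y^2+2n)\,G(y)-\bigl((y+2)^2+2n\bigr)\,G(y+2).
\]
Summing from $y$ upward gives $\E[(T^2+2T)\Ind\{T\ge y\}]=(y^2+2n)G(y)$.
Therefore
\[
\E\bigl[T^2\Ind\{T\ge y\}\bigr]\le2n(1+a_y)\,G(y).
\]

Let $y$ be the least element of $I$ with $y^2/(2n)>c$. If there is none, the
expectation in the lemma is zero. Otherwise it is at most
$G(y)(1+a_y-c)\le G(y)\,\ee^{a_y-c}\le\ee^{-c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
\textbf{Step 1: mean and tail bounds.}
Let $e_n^\pm=\sup_{f,r}\pm(\wh F(r;f)-F(r;f))$. Both quantities are
nonnegative, as one sees by letting $r\to-\infty$, and
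$e_n=\max\{e_n^+,e_n^-\}$. The construction of $W$ and the
identity~\eqref{eq:resample} did not use independence among the signs, so
they apply to the present $\xi$. Since $\E s(\xi)=0$,
\[
n e_n^\pm\le\E\bigl[\,2V(W,\pm\xi)-s(\pm\xi)\bigm|Z\bigr].
\]
By~\eqref{eq:sort}, $2V(z,x)-s(x)\le\max_{\pi\in\Pi_z}T(x\circ\pi)$. The
function $\psi(u)=((u_+)^2/(2n)-c)_+$ is nonnegative, nondecreasing and
convex. Apply Jensen's inequality, condition on $W$, and bound the maximum
over $\pi$ by a sum. Since $W$ is independent of $\xi$,
Lemma~\ref{lem:bridge} gives
\[
\E\Bigl(\frac n2(e_n^\pm)^2-c\Bigr)_+\le N\,\E\psi(T(\xi))\le N\ee^{-c},
\qquad\text{so}\qquad
\E\Bigl(\frac n2e_n^2-c\Bigr)_+\le2N\ee^{-c}.
\]
Take $c=\log N$ in the first bound and $c=\log(2N)$ in the second. Using
$u\le c+(u-c)_+$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:means}
\E e_n^\pm\le\sqrt{\frac{2\log(\ee N)}{n}},\qquad
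\E e_n\le\sqrt{\frac{2\log(2\ee N)}{n}} .
\end{equation}
Together with~\eqref{eq:mcd}, the bound on $\E e_n$ proves the last sentence
of the theorem. Taking $c=n\epsilon^2/2-1$ instead and applying Markov's
inequality gives
\begin{equation}\label{eq:tail}
\Prob(e_n>\epsilon)\le2\ee N\,\ee^{-n\epsilon^2/2}\qquad(\epsilon\ge0).
\end{equation}

\textbf{Step 2: the stated constants.}
Put $L=\log(4N)\ge\log4$ and $t=\log(1/\delta)\ge\log(8/7)>1/8$. The right
side of~\eqref{eq:direct} is $\epsilon=\sqrt{2/n}\,(\sqrt L+\sqrt t/2)$.

Suppose that $t\le L$. By~\eqref{eq:tail},
\[
\Prob(e_n>\epsilon)\le\frac{\ee}{2}\,\ee^{-g(t)}\,\delta,
\qquad\text{where } g(t)=\sqrt{Lt}-\frac{3t}{4}.
\]
The function $g$ is concave, with $g(1/8)\ge\sqrt{(\log4)/8}-3/32>0.32$ and
$g(L)=L/4>0.34$. Hence $g(t)>0.32>\log(\ee/2)$, and the probability is at
most $\delta$.

Suppose that $t>L$, and put $b=\log(4/\ee)$, so that $\log(\ee N)=L-b$.
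Apply~\eqref{eq:mcd} to each of $e_n^+$ and $e_n^-$, with $t+\log2$ in place
of $t$. By~\eqref{eq:means} and the concavity of the square root, with
probability at least $1-\delta$,
\[
e_n\le\sqrt{\frac2n}\Bigl(\sqrt{L-b}+\frac12\sqrt{t+\log2}\Bigr)
\le\epsilon+\sqrt{\frac2n}
\Bigl(\frac{\log2}{4\sqrt t}-\frac{b}{2\sqrt L}\Bigr).
\]
The last term is negative, because $t>L$ and $2b>0.77>\log2$.
\end{proof}

\end{document}
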